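# Estimation of the Number of Operating Sensors by a Mobile Access Point with Irregular Radio Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many randomly received packets a mobile access point needs to estimate the number $N$ of operating sensors when each sensor is heard only from an unknown region around it. We use the quasi-unit disk model: a sensor is heard within distance 1, is not heard beyond distance $\rho$, and may or may not be heard in between. Uniform collection needs $\Theta(\sqrt N)$ packets. For a fixed, sufficiently large planar field and a sufficiently small relative error, we show that the worst-case number is $\Theta(N^{2/3})$ for every $1<\rho<2$, and $\Theta(N^{3/4})$ for $2<\rho<3\sqrt3/2$. Under the same conditions, in any dimension and for all $\rho>1$ outside a discrete set, it is $\Theta(N^{1-1/k})$ for an integer $k$. We find $k$ exactly on the line and, for large $\rho$, asymptotically in every dimension. A combination of Good-Turing estimators attains these rates, and no adaptive trajectory improves them.

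**Index Terms**

sensor networks, mobile access, Good-Turing estimation, quasi-unit disk model, inclusion-exclusion, minimax lower bounds.

## I. INTRODUCTION

### A. The Problem and Operation Setup

A mobile access point (AP) collects packets from a large sensor network by random access. Each packet carries the ID of its sender. The operator wants to learn the number $N$ of sensors that still work, using as few packets as possible.

Budianu, Ben-David and Tong [1] studied this problem when the $n$ packets are independent and uniform over the network. If $S$ distinct IDs are received, $S_1$ of them exactly once, their estimator is

$$\hat N=\frac{S}{1-S_1/n}.\tag{1}$$

Its large deviation exponent is quadratic in $n/N$ when this ratio is small, and slightly more than $\sqrt N$ packets give a reliable estimate. They caution that their analysis depends on the collection model.

An AP usually moves because it cannot hear the whole field from one place. At each position it samples only the sensors in range. The populations heard at different positions overlap, and terrain and antenna patterns make the overlaps unpredictable. We ask whether the $\sqrt N$ law survives, and what replaces it if it does not.

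### B. Summary of Results

We describe irregular range by the quasi-unit disk model [2], with inner radius 1 and outer radius $\rho$, in dimension $d$. Sensor locations are arbitrary and unknown. We define an integer $k=k_d(\rho)$ and prove that relative error $\varepsilon$ with confidence $1-\delta$ requires

$$\Theta\!\left(N^{1-1/k}\left(\frac{\log(1/\delta)}{\varepsilon^2}\right)^{1/k}\right)$$

packets in the worst case. This holds for a fixed and sufficiently large field, for small $\varepsilon$ and $\delta$ with $\varepsilon^{-2}\log(1/\delta)$ below a small multiple of $N$, and for every $\rho>1$ at which $k_d$ does not jump. In particular, we obtain the following rates.

| Dimension | Outer radius | Packets, for fixed small $\varepsilon,\delta$ |
|---|---|---|
| 1 | $2j-1<\rho<2j+1$, $j=1,2,\dots$ | $N^{j/(j+1)}$ |
| 2 | $1<\rho<2$ | $N^{2/3}$ |
| 2 | $2<\rho<3\sqrt3/2$ | $N^{3/4}$ |
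| 3 | $1<\rho<3/2$ | $N^{3/4}$ |

In every dimension $k_d(\rho)\ge d+1$, however close $\rho$ is to 1. As $\rho\to\infty$ we have $k_d(\rho)\sim\theta_d(\rho/2)^d$, where $\theta_d$ is the least density of a covering of $\mathbb R^d$ by equal balls.

The effect does not require ragged regions. For ellipsoidal regions on a torus, the exponent at small $\varepsilon$ is exactly $d/(d+1)$. We also treat unknown and unequal packet losses between the two radii, provided that the transmission rate is known.

### C. Related work and organization

For uniform sampling, finite-sample upper bounds and the $\sqrt N$ lower bound appear in [3], [4]. Pooling packets from several positions gives a support size problem with unequal probabilities. The optimal general guarantee for that problem, when the probabilities are at least of order $1/N$, is $N/\log N$ samples [5], [6]. Extrapolation from several populations is studied in [7]. Union sizes have been estimated from samples with known inclusion probabilities [8] and with membership queries [9]. Counting protocols for a mobile base station are designed in [10]; here the sensors run no counting protocol.

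Several ingredients are borrowed. Short inclusion-exclusion formulas based on the Euler characteristic are due to Naiman and Wynn [11], and the cone argument of Section V-B appears in [12]. Baryshnikov and Ghrist [13] use the Euler characteristic to count targets from exact local counts. Approximate formulas were introduced in [14]. Moment matching as a source of $N^{1-1/k}$ lower bounds comes from [15], [16]. Strong shattering and its connection with convexity go back to [17], [18]. Our ellipsoid construction is related to the non-identifiability of spheroid populations from plane sections [19].

The main new steps are a lower bound for adaptive motion over a continuum of positions, and the determination of the shortest possible counting formulas for quasi-unit balls.

Section II gives the model, Section III the estimator, and Section IV the lower bound. Section V contains the main theorems. Section VI treats ellipsoids and lossy links, and Section VII concludes. The longer proofs are in the Appendix.

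## II. THE MODEL

Let $V$ be the set of AP positions and $\mathcal F$ a known family of nonempty measurable subsets of $V$. Sensor $i$ is heard exactly from an unknown region $U_i\in\mathcal F$. For $v\in V$ and finite $T\subset V$, put

$$\mathcal A_v\triangleq\{i:v\in U_i\},\qquad \mathcal A_T\triangleq\{i:T\subset U_i\}.$$

In each slot the AP chooses a position $v$. It receives an independent uniform draw from $\mathcal A_v$, or silence if $\mathcal A_v$ is empty. The choice of $v$ may be randomized and may depend on all earlier observations. Travel is free. As in [1], the ID space is unknown, so strategies use IDs only by testing them for equality. With a single position, this is the model of [1].

Let $n^*(N,\varepsilon,\delta)$ be the least number of slots in which some strategy achieves relative error at most $\varepsilon$, with probability at least $1-\delta$, on every nonempty network of at most $N$ sensors. Write $\Lambda\triangleq\varepsilon^{-2}\log(1/\delta)$. We say that $\mathcal F$ obeys the *law of order $k$ up to accuracy $\varepsilon_0$* if there are $c,C>0$ such that

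$$cN^{1-1/k}\Lambda^{1/k}\le n^*(N,\varepsilon,\delta)\le CN^{1-1/k}\Lambda^{1/k}\tag{2}$$

whenever $0<\varepsilon\le\varepsilon_0$, $0<\delta\le1/20$ and $\Lambda\le cN$.

Our main family has $V=\mathbb R^d$. Let $B(x,r)$ denote a closed ball. For a bounded field $\Omega$, the family $\mathcal Q(\rho,\Omega)$ of *quasi-balls* consists of the Borel sets $U$ with

$$B(x,1)\subset U\subset B(x,\rho)\quad\text{for some }x\in\Omega .$$

Positive constants $c,C$ may change from line to line. They may depend on $\mathcal F$, and hence on $d$, $\rho$ and $\Omega$, but not on the network. Unless stated otherwise, they do not depend on $N$, $n$, $\varepsilon$ or $\delta$.

## III. ESTIMATION OF THE NUMBER OF OPERATING SENSORS

### A. Background: counting formulas

A *counting formula of order $k$* is a finite sum

$$P(U)=\sum_{1\le|T|\le k}c_T\,\mathbf 1\{T\subset U\}.$$

Its *error* is $e(P)\triangleq\sup_{U\in\mathcal F}|P(U)-1|$, and it is *exact* if $e(P)=0$. The positions that occur in it are its *waypoints*. Summing over the sensors gives

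$$\Big|\sum_Tc_T|\mathcal A_T|-N\Big|\le e(P)N.\tag{3}$$

### B. The Estimator

Suppose that $P$ has $m$ waypoints. The AP visits each once and spends $\ell=\lfloor n/m\rfloor$ slots there. Let $\mathcal S(v)$ be the set of IDs received at $v$, and $S_1(v)$ the number received there exactly once. The Good-Turing estimate of the coverage at $v$ is $\hat q_v\triangleq1-S_1(v)/\ell$. We use

$$\hat N\triangleq\sum_Tc_T\,\frac{\big|\bigcap_{v\in T}\mathcal S(v)\big|}{\prod_{v\in T}\hat q_v},\tag{4}$$

with $\hat N=0$ if a denominator vanishes. For one waypoint this is (1).

*Proposition 1:* Let $P$ have order $k\ge2$. There are constants depending only on $P$ such that, for every network of $N\ge1$ sensors, every $n\ge m$ and every $0<\eta\le1$,

$$\mathbb P\{|\hat N-N|>(e(P)+\eta)N\}\le C\exp\!\big(-c\,\eta^2n\min(1,n/N)^{k-1}\big).$$

The proof is in the Appendix. □

If packets also carry a class label, the intersections in (4) can be restricted to one class. The same proof then bounds the error of each entry of the class histogram by $(e(P)+\eta)N$.

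## IV. A PERFORMANCE LIMIT FOR ADAPTIVE COLLECTION

### A. Null Measures

Consider three positions and groups of sensors of equal size. One network has four groups, with regions $\{1\},\{2\},\{3\},\{1,2,3\}$. Another has three groups, with regions $\{1,2\},\{1,3\},\{2,3\}$. Their sizes differ, yet they agree on $|\mathcal A_T|$ for $1\le|T|\le2$. The following definition generalizes this example.

Let $(U_z)_{z\in Z}$ be regions in $\mathcal F$, with $\mathbf 1\{v\in U_z\}$ jointly measurable. A *null measure of order $j$* is a signed measure $\sigma$ on $Z$, of total variation 1, with three properties.

1. Its *excess* $\gamma\triangleq\sigma(Z)$ is positive.
2. $\sigma\{z:T\subset U_z\}=0$ whenever $1\le|T|\le j$.
3. There are finitely many sets $Z_l$ of positive $|\sigma|$-measure such that each $v\in\bigcup_zU_z$ lies in $\bigcap_{z\in Z_l}U_z$ for some $l$.

The third property is automatic when $Z$ consists of finitely many atoms. A null measure of order $j$ rules out an exact formula of order $j$, since integrating the formula would give $\gamma=0$.

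*Proposition 2:* Suppose that $\mathcal F$ has a null measure of order $k-1\ge1$ with excess $\gamma$, and fix $0<\varepsilon_0<\gamma$. There are $c,C$ for which the following holds. If $C/\sqrt N\le\varepsilon\le\varepsilon_0$ and $1\le n\le cN$, then every $n$-slot strategy has relative error above $\varepsilon$ with probability at least

$$\tfrac1{10}\exp\!\big(-C\varepsilon^2n^k/N^{k-1}\big)$$

on some network with between $cN$ and $N$ sensors.

The proof is in the Appendix. □

### B. Matching the Two Bounds

*Corollary 1:* If $\mathcal F$ has an exact formula of order $k\ge2$ and a null measure of order $k-1$ with excess $\gamma$, then it obeys the law of order $k$ up to any accuracy $\varepsilon_0<\gamma$.

*Proof:* The bound of Proposition 1 is nondecreasing in the network size. It is at most $\delta$ when $n$ is a large multiple of $N^{1-1/k}\Lambda^{1/k}$, because this quantity is at least $\Lambda$. When $n$ is a small enough multiple, Proposition 2 gives failure probability at least $\delta^{1/5}/10>\delta$. □

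When the AP has finitely many possible stops, the same propositions also give the exponent at intermediate accuracies.

*Corollary 2:* Let $V$ be finite, and let $e_j$ be the least error of a formula of order $j$. If $k\ge2$ and $e_k<\varepsilon<e_{k-1}$, then $n^*(N,\varepsilon,\delta)=\Theta(N^{1-1/k})$ for fixed $\varepsilon$ and fixed $\delta\le1/20$.

*Proof:* Apply Proposition 1 with $\eta=\varepsilon-e_k$. By linear programming duality there is a null measure of order $k-1$ with excess $e_{k-1}$, so Proposition 2 applies with $\varepsilon_0=\varepsilon$. □

## V. THE NUMBER OF PACKETS IN THE QUASI-UNIT BALL MODEL

### A. The Main Results

Let $k_d(\rho)$ be the least $k$ such that $\mathcal Q(\rho,\Omega)$ has an exact formula of order $k$ for every bounded $\Omega\subset\mathbb R^d$. It is nondecreasing in $\rho$, and Section V-B shows that it is finite. It therefore has finitely many jumps in each bounded interval.

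*Theorem 1:* Let $k_d$ be continuous at $\rho>1$. There are $R_0,\varepsilon_0>0$, depending only on $d$ and $\rho$, such that for every bounded $\Omega$ containing a ball of radius $R_0$, the family $\mathcal Q(\rho,\Omega)$ obeys the law (2) of order $k_d(\rho)$ up to accuracy $\varepsilon_0$. The estimator (4) attains the upper bound.

*Theorem 2:* The function $k_d$ has the following properties.

(a) $k_d(\rho)\ge d+1$ for all $d\ge1$ and $\rho>1$.

(b) $k_1(\rho)=j+1$ for $2j-1<\rho<2j+1$ and every integer $j\ge1$.

(c) $k_2(\rho)=3$ for $1<\rho<2$, and $k_2(\rho)=4$ for $2<\rho<3\sqrt3/2$.

(d) $k_3(\rho)=4$ for $1<\rho<3/2$.

(e) For fixed $d$, $k_d(\rho)=(\theta_d+o(1))(\rho/2)^d$ as $\rho\to\infty$. In particular, $k_2(\rho)\sim\pi\rho^2/(6\sqrt3)$.

For (e) we use a classical covering result [20], [21]. Let $\omega_d$ be the volume of the unit ball. The least number of unit balls covering a ball or cube $K$ is $(\theta_d+o(1))\operatorname{vol}(K)/\omega_d$ as $K$ grows, and $\theta_2=2\pi/\sqrt{27}$.

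Both theorems use a discretization. Given $1<a<b<\rho$, partition $\mathbb R^d$ into congruent half-open cubes of diameter less than $\min(a-1,\rho-b)$. Let $\Gamma$ be the set of their centers. Let $\mathcal G(a,b)$ consist of the sets $U\subset\Gamma$ such that

$$\{y\in\Gamma:|y-x|<a\}\subset U\subset B(x,b)\quad\text{for some }x\in\mathbb R^d.$$

Replacing each point of such a set by its cube produces a quasi-ball centered at $x$. Suppose that a finitely supported function $\sigma$ on $\mathcal G(a,b)$ satisfies

$$\sum_U\sigma(U)=1,\qquad\sum_{U\supset T}\sigma(U)=0\quad(T\subset\Gamma,\ 1\le|T|\le j).\tag{5}$$

Any $j$ positions lie in at most $j$ cubes. Hence, after normalization and translation, $\sigma$ gives a null measure of order $j$ in every field containing a large enough ball. In particular, (5) implies $k_d(\rho)>j$.

*Proof of Theorem 1:* Put $k=k_d(\rho)$. Theorem 2(a), proved independently below, gives $k\ge2$. Choose $1<\rho'<\rho$ with $k_d(\rho')=k$, and $a>1$ with $b=a\rho'<\rho$.

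For some bounded $\Omega'$, the family $\mathcal Q(\rho',\Omega')$ has no exact formula of order $k-1$. Dilate its members by $a$ and intersect them with $\Gamma$. This gives a finite subfamily of $\mathcal G(a,b)$ on which the constant 1 is outside the span of the functions $\mathbf 1\{T\subset U\}$, $1\le|T|\le k-1$. Linear algebra now gives (5) with $j=k-1$, and Corollary 1 applies. □

The next two subsections prove Theorem 2.

### B. Upper Bounds on $k_d(\rho)$

Take a locally finite set of waypoints whose unit balls cover $\mathbb R^d$, and let $p(x)$ be a waypoint nearest to $x$. Choose a graph on the waypoints such that, for every $x$, the point $p(x)$ is adjacent to every other waypoint in $B(x,\rho)$. Joining all pairs at distance at most $1+\rho$ always works. Every quasi-ball then satisfies

$$\sum_{T\text{ a nonempty clique}}(-1)^{|T|-1}\mathbf 1\{T\subset U\}=1.\tag{6}$$

Indeed, if $U$ has center $x$, then adding or removing $p(x)$ pairs off the cliques contained in $U$, including the empty one. Only finitely many waypoints matter for a bounded field. Thus $k_d(\rho)$ is at most the size of the largest clique.

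*The line.* Use $2\mathbb Z$. If $\rho<2j+1$, a clique has diameter less than $2j+2$, so it has at most $j+1$ points.

*The plane.* Use the triangular lattice $\mathcal L$ with spacing $\sqrt3$, whose covering radius is 1. Its distances are $\sqrt3,3,2\sqrt3,\sqrt{21},\dots$. If $\rho<2$, only nearest neighbors are joined, so cliques have at most three points.

If $\rho<3\sqrt3/2$, join pairs at distance at most 3. A lattice point at distance $2\sqrt3$ from $p(x)$ lies in a direction in which the Voronoi hexagon of $p(x)$ extends only $\sqrt3/2$. Its distance from $x$ is therefore at least $3\sqrt3/2$. Farther lattice points are at distance at least $\sqrt{21}-1$ from $x$, so the graph has the required property. Two points in one coset of $2\mathcal L$ are never adjacent. Hence cliques have at most four points.

*Space.* Use the body-centered cubic lattice with cube side $4/\sqrt5$, whose covering radius is 1. It has a face-centered sublattice of index 4 and minimum distance $\sqrt{32/5}>5/2$. For $\rho<3/2$, a clique meets each coset at most once.

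*Large $\rho$.* Fix $\eta>0$. Repeating an optimal covering of a large cube gives a periodic covering of density at most $\theta_d+\eta$. The period cubes that meet a clique form a set of diameter at most $\rho+O(1)$. By the isodiametric inequality, their volume is at most $\omega_d(\rho/2+O(1))^d$. A clique thus has at most $(\theta_d+\eta)(\rho/2+O(1))^d$ points.

### C. Lower Bounds on $k_d(\rho)$

Call a finite set $T\subset\Gamma$ *shattered* if each nonempty $T'\subset T$ equals $U\cap T$ for some $U\in\mathcal G(a,b)$. Call it *strongly shattered* if there is one set $W$, disjoint from $T$, such that $W\cup T'\in\mathcal G(a,b)$ for every $T'\subset T$.

*Proposition 3:* If every shattered set of at most $j$ points is strongly shattered, then (5) has a finitely supported solution.

*Proof:* A point mass solves (5) at order 0. Suppose that $\sigma$ solves it at order $r-1$, where $1\le r\le j$, and put $F(T)=\sum_{U\supset T}\sigma(U)$. Only finitely many $r$-point sets have $F(T)\ne0$. For such a set and any nonempty $T'\subset T$, inclusion-exclusion gives

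$$\sum_{U:\,U\cap T=T'}\sigma(U)=\sum_{T'\subset T''\subset T}(-1)^{|T''\setminus T'|}F(T'')=\pm F(T)\ne0 .$$

So $T$ is shattered, and hence strongly shattered with some set $W$. Let $\tau_T$ put mass $(-1)^{|T\setminus T'|}$ on $W\cup T'$ for each $T'\subset T$.

If a set $H$ omits a point of $T$, then $\sum_{U\supset H}\tau_T(U)=0$, as is seen by toggling that point. For $H=T$ the sum is 1. Therefore $\sigma-\sum_{|T|=r}F(T)\tau_T$ solves (5) at order $r$. □

If $T$ lies in an annulus $\{y:a\le|y-x|\le b\}$, then it is strongly shattered, with $W=\{y\in\Gamma:|y-x|<a\}$. The next proposition finds such an annulus.

*Proposition 4:* A shattered set $T$ lies in an annulus with radii $a$ and $b$ in each of the following cases:

(i) $|T|\le d$;

(ii) $d=2$, $|T|\le3$ and $b\ge2a$;

(iii) $d=1$, $|T|\le j$ and $b\ge(2j-1)a$.

The proof is in the Appendix. □

The ratio $b/a$ can be taken arbitrarily close to $\rho$. Propositions 3 and 4 therefore give $k_d(\rho)\ge d+1$ for $\rho>1$, $k_2(\rho)\ge4$ for $\rho>2$, and $k_1(\rho)\ge j+1$ for $\rho>2j-1$. This proves (a)–(d).

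For (e), let $D=B(0,\rho/2)$, and suppose that $j$ unit balls cannot cover $B(0,\rho/2-1)$. For every set $H$ of at most $j$ points, some $x\in B(0,\rho/2-1)$ is at distance more than 1 from $H$. Then

$$B(x,1)\subset D\setminus H\subset B(x,\rho),$$

so $D\setminus H\in\mathcal Q(\rho,D)$.

Let $P$ be an exact formula of order $j$ for this family. On subsets $U$ of $D$, the function $P-1$ is a multilinear polynomial of degree at most $j$ in the variables $\mathbf 1\{y\notin U\}$, $y\in D$. It vanishes whenever at most $j$ variables equal 1. Considering a nonzero monomial of least degree shows that it is the zero polynomial. This contradicts $P(\emptyset)=0$.

Hence $k_d(\rho)$ is at least the covering number of $B(0,\rho/2-1)$. This completes the proof of Theorem 2. □

## VI. OTHER COVERAGE MODELS

### A. Ellipsoidal Regions

The regions constructed in Proposition 3 may be disconnected. A slight anisotropy of smooth convex regions already has the same effect. To avoid boundary effects, we work on the torus $\mathbb R^d/L\mathbb Z^d$ with $L\ge4\rho$. Let $\mathcal E(\rho)$ consist of the ellipsoids with arbitrary centers and orientations and with all semi-axes in $[1,\rho]$.

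*Theorem 3:* For every $d\ge1$ and $\rho>1$, the family $\mathcal E(\rho)$ obeys the law of order $d+1$ up to some accuracy $\varepsilon_0>0$. For $\rho\le2$ there are also constants $c_d,C_d>0$, depending only on $d$, such that:

(a) one may take $\varepsilon_0=c_d(\rho-1)^d$;

(b) for fixed $\varepsilon\ge C_d(\rho-1)^d$ and fixed $\delta$, $O(N^{1-1/\max(d,2)})$ slots suffice.

The proof is in the Appendix. □

In two dimensions, this locates the limit of the $\sqrt N$ law up to a constant factor. The law holds down to a relative error of order $(\rho-1)^2$, and smaller errors cost $N^{2/3}$ packets.

### B. Unequal Packet Losses

Return to $\mathbb R^d$ and suppose that the AP listens for a total time $\beta\le1$. While it is at $v$, packets of sensor $i$ arrive as an independent Poisson process of rate $g_i(v)\in[0,1]$. The unknown function $g_i$ equals 1 on $B(x_i,1)$, vanishes outside $B(x_i,\rho)$, and is arbitrary in between. Arrival times are observed. The expected number of received packets is at most $\beta N$.

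*Proposition 5:* Under the assumptions of Theorem 1, put $k=k_d(\rho)$. For $\varepsilon\le1$, an unbiased estimator has relative error above $\varepsilon$ with probability at most $2\exp(-c\varepsilon^2N\beta^k)$ on every network of $N$ sensors. Conversely, if $\beta\le c$ and $C/\sqrt N\le\varepsilon\le\varepsilon_0$, every strategy fails with probability at least $\frac1{10}\exp(-C\varepsilon^2N\beta^k)$ on some network with between $cN$ and $N$ sensors.

*Proof:* Listen for time $\beta/m$ at each waypoint of an exact formula. Replace every $\hat q_v$ in (4) by $q=1-e^{-\beta/m}$. Sensor $i$ is heard at $v$ with probability $qh_{iv}$, where $h_{iv}\in[0,1]$ equals 1 on the inner ball and 0 outside the outer ball.

Its contribution to $\hat N$ has mean $\sum_Tc_T\prod_{v\in T}h_{iv}$. This is the expected value of $P$ on a random quasi-ball that contains each waypoint $v$ independently with probability $h_{iv}$, so it equals 1. The contributions are independent, and their absolute values and second moments are at most $Cq^{-k}$. Bernstein's inequality gives the upper bound.

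The converse is contained in the proof of Proposition 2, which uses this experiment with $g_i=\mathbf 1_{U_i}$. □

## VII. CONCLUSIONS

When range is limited and irregular, the cost of accurate counting is set by the least order $k$ of an exact counting formula. For small $n/N$, the optimal worst-case error exponent has order $\varepsilon^2(n/N)^k$, in place of the quadratic exponent of uniform collection. In the plane, any irregularity with $1<\rho<2$ gives $k=3$. Visiting a triangular lattice and combining Good-Turing estimates over its vertices, edges and triangles is then optimal up to a constant factor.

We have not determined the leading constants, their dependence on the field, or the behavior at the jumps of $k_d$. The planar values of $k_2(\rho)$ beyond $3\sqrt3/2$ also remain to be found.

## APPENDIX

### Proof of Proposition 1

Let $X_{iv}$ count the packets of sensor $i$ received at waypoint $v$. Independent multinomial vectors are negatively associated, and so are nondecreasing functions of disjoint groups of their coordinates. The moment generating function of a sum of such functions is at most the product of the individual ones [22].

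Put $\kappa=\min(1,\ell/N)$. Terms of (4) that involve a silent waypoint are zero, as are the corresponding $|\mathcal A_T|$, so we ignore them. At any other waypoint, with $a=|\mathcal A_v|$, put

$$q_v\triangleq1-(1-1/a)^\ell\ge\tfrac12\min(1,\ell/a)\ge\kappa/2 .$$

*The denominators.* We claim that

$$\mathbb P\{|\hat q_v/q_v-1|>\eta\}\le Ce^{-c\eta^2\ell\kappa}.\tag{7}$$

We may assume $\eta^2\ell\ge4$. Since $\mathbb E\hat q_v=1-(1-1/a)^{\ell-1}$, concavity in the exponent gives $(1-1/\ell)q_v\le\mathbb E\hat q_v\le q_v$. Write

$$Y=\ell\hat q_v=\sum_if(X_{iv}),\qquad f(x)=x\mathbf 1\{x\ge2\}.$$

It suffices to bound the probability that $|Y-\mathbb EY|>\eta\ell q_v/2$.

If $\ell\ge a$, then $q_v\ge1/2$. Changing one packet changes $Y$ by at most 2, so the bounded differences inequality gives (7).

If $\ell<a$, put $\lambda=\ell/a$. From $\mathbb P\{X_{iv}=j\}\le\lambda^j/j!$ we get $\mathbb E[f^2e^f]\le C\lambda^2$. Negative association gives

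$$\log\mathbb Ee^{s(Y-\mathbb EY)}\le Cs^2\ell^2/a\qquad(|s|\le1).$$

The deviation in question is at least $\eta\ell^2/(4a)$. Taking $|s|$ to be a small multiple of $\eta$ proves (7).

*The numerators.* The count $Y_T=|\bigcap_{v\in T}\mathcal S(v)|$ is a sum of $|\mathcal A_T|\le N$ negatively associated indicators. Their common mean is $\pi=\prod_{v\in T}q_v\ge(\kappa/2)^k$. We claim that

$$\mathbb P\{|Y_T/\pi-|\mathcal A_T||>\eta N\}\le2e^{-c\eta^2\ell\kappa^{k-1}}.\tag{8}$$

Bernstein's inequality gives the bound $2e^{-\eta^2N\pi/3}$. This proves (8) for $\ell\le C_0N$, with $C_0$ any fixed constant.

For $\ell>C_0N$, each indicator $I$ is zero with probability $p\le ke^{-\ell/N}$. The Kearns-Saul inequality [23] states that

$$\log\mathbb Ee^{s(I-\mathbb EI)}\le\frac{(1-2p)s^2}{4\log((1-p)/p)}.$$

For large $C_0$ the right side is at most $s^2N/\ell$, and $\pi\ge1/2$. The Chernoff bound again gives (8).

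Apply (7) and (8), with $\eta$ divided by a large constant, to all waypoints and all terms. Outside the exceptional events, $\hat N$ is within $\eta N$ of $\sum_Tc_T|\mathcal A_T|$. The result follows from (3) and $\ell\ge n/(2m)$. □

### Proof of Proposition 2

*Three random networks.* Fix $t_0\in(\varepsilon_0/\gamma,1)$, and put $t=t_0\varepsilon/\varepsilon_0$ and $M=N/3$. Under $\mathbb P_0$ and $\mathbb P_\pm$, let the sensors form Poisson processes on $Z$ with mean measures

$$\mu_0=M|\sigma|,\qquad\mu_\pm=M(|\sigma|\pm t\sigma).$$

Under $\mathbb P_\pm$, the network size $N'$ has mean $M(1\pm t\gamma)$. The ratio $t\gamma/\varepsilon$ is a constant greater than 1. By Poisson tail bounds, each of the following statements fails with probability at most $2e^{-c_1\varepsilon^2N}$:

$$M(1+\varepsilon)<N'\le N\ \text{ under }\mathbb P_+,\qquad\tfrac{1-t_0}{2}M\le N'<M(1-\varepsilon)\ \text{ under }\mathbb P_-.\tag{9}$$

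*A timed experiment.* Give each sensor an independent Poisson clock of rate 1 on $[0,\beta]$. A ring delivers a packet if the AP is then in that sensor's region.

We simulate the given slotted strategy as follows. If it requests a position outside $\bigcup_zU_z$, report silence at once. Otherwise, wait at that position for the next packet. Stop listening after $n$ slots, and let $F$ be the event that this happens by time $\beta$. For a fixed network, the probability of $F$ together with any set of outputs is at most the probability of those outputs in the slotted model.

With $\mathbb P_0$-probability at least $0.97$, every set $Z_l$ contains at least $c_2N$ sensors. On that event the expected time to complete the simulation is at most $n/(c_2N)$. Take $\beta=40n/(c_2N)$, which is at most 1 when $n\le cN$. Then $\mathbb P_0(F)\ge0.94$.

For a strategy that operates directly in the timed experiment, as in Proposition 5, let $F$ be the sure event. The rest of the proof is the same.

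*The likelihoods.* Condition on the private randomness of the strategy. A record consists of the packet times, partitioned into blocks $B$ according to their IDs. The record determines the trajectory. It therefore determines the set $T_B$ of positions at which each block was heard, and the measure $\xi$ of listening time on $V$, whose mass is at most $\beta$.

For a fixed network, the density of the record is

$$\prod_ie^{-\xi(U_i)}\sum_\iota\prod_B\mathbf 1\{T_B\subset U_{\iota(B)}\},$$

where $\iota$ ranges over the injections from blocks to sensors. The multivariate Mecke formula and the Laplace functional of a Poisson process [24] give, for $h\in\{0,+,-\}$, the density

$$f_h=\exp\!\Big(-\!\int(1-e^{-\xi(U_z)})\,d\mu_h\Big)\prod_Bm_h(B),\qquad m_h(B)=\int\mathbf 1\{T_B\subset U_z\}e^{-\xi(U_z)}\,d\mu_h .$$

Since $\mu_0=(\mu_++\mu_-)/2$, we can write $m_\pm(B)=m_0(B)(1\pm\Delta_B)$ with $|\Delta_B|\le t$. Consequently,

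$$\sqrt{f_+f_-}=f_0W,\qquad W\triangleq\prod_B\sqrt{1-\Delta_B^2}.\tag{10}$$

Suppose that $B$ contains $j<k$ packets. By Fubini's theorem and the null property,

$$\int\mathbf 1\{T_B\subset U_z\}\,\xi(U_z)^r\,d\sigma=0\qquad(0\le r\le k-1-j).$$

Expand $e^{-\xi(U_z)}$ to degree $k-1-j$. The remainder is at most $\beta^{k-j}$ in absolute value, while $e^{-\xi(U_z)}\ge e^{-1}$. Both integrals defining $\Delta_B$ are over $\{z:T_B\subset U_z\}$. Hence, for every trajectory,

$$|\Delta_B|\le e\,t\,\beta^{k-j}.$$

A block with at least $j$ packets requires at least $j$ rings of one clock. The expected number of such blocks is therefore at most $M\beta^j/j!$. It follows that

$$\mathbb E_0\sum_B\Delta_B^2\le e^2t^2M\Big(\sum_{j=1}^{k-1}\frac{\beta^{2k-j}}{j!}+\frac{\beta^k}{k!}\Big)\le e^3t^2M\beta^k .$$

Since $|\Delta_B|\le t_0<1$, we have $-\log W\le C\sum_B\Delta_B^2$. Markov's inequality now gives $\mathbb P_0\{W\ge w\}\ge0.97$, where $w=\exp(-C\varepsilon^2N\beta^k)$.

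*The probability of error.* Split $F$ according to whether $\hat N\le M(1-\varepsilon^2)$. One of the two parts, $E$, satisfies $\mathbb E_0[W\mathbf 1_E]\ge0.45w$. By (10) and the Cauchy-Schwarz inequality,

$$\mathbb P_+(E)\,\mathbb P_-(E)\ge0.2w^2 .$$

Each factor is therefore at least $0.2w^2$.

An output at most $M(1-\varepsilon^2)$ has relative error above $\varepsilon$ when $N'>M(1+\varepsilon)$. A larger output has relative error above $\varepsilon$ when $N'<M(1-\varepsilon)$. Thus, under one of $\mathbb P_\pm$, the strategy fails on a network satisfying (9) with probability at least

$$0.2w^2-2e^{-c_1\varepsilon^2N}\ge0.1w^2 .$$

The last inequality holds when $\beta$ is below a small constant and $\varepsilon^2N$ is above a large one. Some fixed network satisfying (9) has at least this failure probability. Substituting the value of $\beta$ completes the proof. □

### Proof of Proposition 4

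For every $T'\subset T$ there is a point $x_{T'}$ at distance at most $b$ from each point of $T'$ and at least $a$ from each point of $T\setminus T'$. For nonempty $T'$ this follows from shattering. For the empty set, take a distant point.

Consider the convex set

$$\Pi=\{(x,w)\in\mathbb R^d\times\mathbb R:\ a^2\le|y|^2-2x\cdot y+w\le b^2\ \text{ for all }y\in T\}.$$

A point of $\Pi$ with $w=|x|^2$ gives the required annulus.

We first find a point of $\Pi$ with $w\ge|x|^2$. The convex hull of the vectors $(|y-x_{T'}|^2)_{y\in T}$ meets the box $[a^2,b^2]^T$. Otherwise some linear functional, with coefficients $\lambda_y$, would be larger at each of these vectors than anywhere on the box. The vector for $T'=\{y:\lambda_y>0\}$ contradicts this. The corresponding convex combination of the points $(x_{T'},|x_{T'}|^2)$ belongs to $\Pi$ and satisfies $w\ge|x|^2$.

Because $\Pi$ is connected, it now suffices to find a point of $\Pi$ with $w\le|x|^2$.

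*(i)* The set $T$ lies in a hyperplane $u\cdot y=\alpha$ with $|u|=1$. The set $\Pi$ is invariant under $(x,w)\mapsto(x+su,w+2s\alpha)$, and $w-|x|^2\to-\infty$ along this line.

*(ii)* Collinear sets are covered by the argument for (i). Otherwise, let $o$ be the circumcenter of $T$ and $s$ its circumradius. If $s\ge a$, then $(o,|o|^2+a^2-s^2)$ is the point we need.

If $s<a$, we construct the annulus directly. Choose a unit vector $u$ that makes an angle of at least $\pi/3$ with all three vectors $y-o$, by bisecting the largest angular gap. Let $r>0$ solve $r^2-rs+s^2=a^2$, and put $x=o+ru$. For each $y\in T$,

$$a^2\le|y-x|^2\le(r+s)^2\le4(r^2-rs+s^2)=4a^2\le b^2 .$$

*(iii)* We again argue directly. Let $p=\min T$ and $q=\max T$. If $q-p\le b-a$, take $x=p-a$.

If $q-p\ge b+a$, take $x=x_{\{p,q\}}$. Every point of $T$ is within distance $b$ of $x$, and the interior points are at distance at least $a$. Each endpoint is at distance at least $q-p-b\ge a$.

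In the remaining case, $2(j-1)a<q-p<a+b$. Two consecutive points of $T$ are then more than $2a$ apart. Their midpoint is at distance at least $a$, and at most $q-p-a<b$, from every point of $T$. □

### Proof of Theorem 3

Write the regions as $x+E_A$, where $E_A=\{y:y^{\mathsf T}Ay\le1\}$ and the symmetric matrix $A$ satisfies $\rho^{-2}I\preceq A\preceq I$.

*An exact formula of order $d+1$.* Triangulate the torus by the standard subdivision of a cubic grid of small mesh $h$. We show that the subcomplex spanned by the vertices in $x+E_A$ is contractible. Its Euler characteristic is then 1, which is (6) with simplices in place of cliques.

On $B(x,3\rho/2)$, let $f(y)=(y-x)^{\mathsf T}A(y-x)$, and let $\tilde f$ be its piecewise linear interpolant on the simplices in that ball. Uniformly in $x$ and $A$, we have $0\le\tilde f-f\le Ch^2$, and $|\nabla\tilde f-\nabla f|\le Ch$ on each simplex. The radial derivative of $f$ is at least $2\sqrt f/\rho$.

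For small $h$, therefore, $\tilde f<1$ where $f\le1/2$, and $\tilde f$ increases along rays from $x$ where $f\ge1/2$. So $\{\tilde f\le1\}$ is star-shaped. It deformation retracts onto the subcomplex: in each simplex, scale the barycentric weights of the vertices with $f>1$ down to zero and renormalize. This motion does not increase $\tilde f$.

*A null measure of order $d$.* Let $\mathsf D$ be the symmetric matrix of operators $\mathsf D_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial A_{ij}$. Gårding's symmetric Cayley identity [25, Theorem 2.2] states that

$$\det(\mathsf D)(\det A)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{d-1}2\big)(\det A)^{s-1}.\tag{11}$$

Let $\phi$ be a smooth probability density with compact support in the interior of the set of admissible matrices. Define

$$\tau(dx,dA)=(-1)^dL^{-d}(\det A)^{1/2}\,(\det(\mathsf D)\phi)(A)\,dx\,dA .$$

Integration by parts and (11) with $s=1/2$ show that its total mass is

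$$d!\,2^{-d}\int\phi(A)(\det A)^{-1/2}dA\ge d!\,2^{-d}.$$

Take $y_1,\dots,y_j\in\mathbb R^d$ with $1\le j\le d$. A linear change of variables gives

$$\operatorname{vol}\bigcap_l(y_l+E_A)=(\det A)^{-1/2}G(A),$$

where $G$ depends only on the numbers $(y_l-y_{l'})^{\mathsf T}A(y_l-y_{l'})$. Some $u\ne0$ is orthogonal to all the differences $y_l-y_{l'}$. Thus $G$ is constant in every direction $uw^{\mathsf T}+wu^{\mathsf T}$, which means that $(\mathsf Du)G=0$ in the sense of distributions. Multiplying by the adjugate of $\mathsf D$ gives $\det(\mathsf D)G=0$, and so $\int G\det(\mathsf D)\phi\,dA=0$.

For a set $T$ of $j$ points on the torus, the volume of $\{x:T\subset x+E_A\}$ is a finite sum of such intersection volumes. The sum is obtained by fixing a lift of one point and summing over the lifts of the others. Hence $\tau\{T\subset x+E_A\}=0$.

The third property of a null measure follows by partitioning the centers into cubes of diameter at most 1. After normalization, $\tau$ is a null measure of order $d$, and Corollary 1 gives the law of order $d+1$.

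*The accuracy threshold.* For $\rho\le2$, the admissible matrices contain a ball of radius proportional to $\rho-1$. Take $\phi$ to be a fixed bump function rescaled to that ball. The total variation of $\tau$ is then at most $\int|\det(\mathsf D)\phi|=O_d((\rho-1)^{-d})$. The excess is therefore at least a constant times $(\rho-1)^d$, which proves (a).

For (b), let $\nu(U)$ be $h^d/\omega_d$ times the number of grid vertices in $U$. For small $h$ we have $|\nu(U)-1|=O_d(\rho-1)$. Then $1-(1-\nu(U))^d$ is a counting formula of order $d$ with error $O_d((\rho-1)^d)$. Proposition 1 completes the proof. □

## REFERENCES

[1] C. Budianu, S. Ben-David, and L. Tong, "Estimation of the number of operating sensors in large-scale sensor networks with mobile access," *IEEE Trans. Signal Processing*, vol. 54, 2006.

[2] F. Kuhn, R. Wattenhofer, and A. Zollinger, "Ad hoc networks beyond unit disk graphs," *Wireless Networks*, vol. 14, 2008.

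[3] M. Bressan, E. Peserico, and L. Pretto, "Simple set cardinality estimation through random sampling," arXiv:1512.07901.

[4] D. Ron and G. Tsur, "The power of an example: hidden set size approximation using group queries and conditional sampling," arXiv:1404.5568.

[5] G. Valiant and P. Valiant, "Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs," in *Proc. STOC*, 2011.

[6] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[7] A. Raghunathan, G. Valiant, and J. Zou, "Estimating the unseen from multiple populations," in *Proc. ICML*, 2017.

[8] E. Cohen and H. Kaplan, "Get the most out of your sample: optimal unbiased estimators using partial information," arXiv:1109.1325.

[9] K. Bringmann, K. G. Larsen, A. Nusser, E. Rotenberg, and Y. Wang, "Approximating Klee's measure problem and a lower bound for union volume estimation," arXiv:2410.00996.

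[10] S. Kadam and G. S. Kasbekar, "Node cardinality estimation using a mobile base station in a heterogeneous wireless network deployed over a large region," in *Proc. SPCOM*, 2020.

[11] D. Naiman and H. Wynn, "Inclusion-exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics," *Ann. Statist.*, vol. 20, 1992.

[12] X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, and M. Tancer, "Simplifying inclusion-exclusion formulas," arXiv:1207.2591.

[13] Y. Baryshnikov and R. Ghrist, "Target enumeration via Euler characteristic integrals," *SIAM J. Appl. Math.*, vol. 70, 2009.

[14] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

[15] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem," *SIAM J. Comput.*, vol. 39, 2009.

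[16] P. Valiant, "Testing symmetric properties of distributions," *SIAM J. Comput.*, vol. 40, 2011.

[17] J. Lawrence, "Lopsided sets and orthant-intersection by convex sets," *Pacific J. Math.*, vol. 104, 1983.

[18] B. Bollobás and A. J. Radcliffe, "Defect Sauer results," *J. Combin. Theory Ser. A*, vol. 72, 1995.

[19] L. M. Cruz-Orive, "Particle size-shape distributions: the general spheroid problem. I," *J. Microscopy*, vol. 107, 1976.

[20] R. Kershner, "The number of circles covering a set," *Amer. J. Math.*, vol. 61, 1939.

[21] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[22] D. Dubhashi and D. Ranjan, "Balls and bins: a study in negative dependence," *Random Structures and Algorithms*, vol. 13, 1998.

[23] D. Berend and A. Kontorovich, "On the concentration of the missing mass," *Electron. Commun. Probab.*, vol. 18, 2013.

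[24] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[25] S. Caracciolo, A. D. Sokal, and A. Sportiello, "Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians," *Adv. Appl. Math.*, vol. 50, 2013.
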